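\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sensing Mutual Information with Random Signals and Arbitrarily Correlated Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sensing mutual information (SMI) with random signals has a known closed-form approximation when the target response is Gaussian with a Kronecker covariance. A scene of several point targets generally has no such covariance. This paper treats a Gaussian response with an arbitrary covariance. We give a closed form based on one matrix fixed-point equation and bound its error from both sides. For $K$ Gaussian data streams and $N_S\ge cK$ frames with $c>1$, the closed form exceeds the SMI by an amount comparable to $\beta/N_S^2$, up to an additive $\mathcal O(d/N_S^2)$. Here $d$ is the rank of the precoded covariance and $\beta$ is an explicit function of the fixed point. The constants depend on $c$ alone. For $K$ point targets at known angles, the error is $\mathcal O(1/N_S)$ if the number of receive antennas or the received signal-to-noise ratio is bounded. For rich reciprocal scattering, it can be a constant fraction of the SMI. When the precoded covariance is bounded relative to the noise, one more term extends the formula to symmetric proper constellations such as square QAM.
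\end{abstract}

\section{Introduction}

In integrated sensing and communications (ISAC), the waveform that illuminates the targets also carries data and is therefore random. Mutual information has long been used to design deterministic radar waveforms \cite{bell,yang}. Its average over a random waveform, the sensing mutual information (SMI), limits the achievable estimation distortion \cite{liu}. Evaluating this average is thus a basic problem in ISAC.

Xie \emph{et al.} \cite[Proposition 1]{xie} approximated the SMI in closed form for $K$ targets and $N_S\propto K$ frames of Gaussian signals. They replaced the target covariance by a Kronecker product, which splits the SMI into $K$ terms covered by \cite{hachem}. The journal version \cite{xie2} keeps this model, and \cite{xie3} adds pilots for a single target. Two issues remain. First, $K$ point targets at known angles give a covariance of rank at most $K$, whereas the Kronecker substitute can have rank $K^2$. Second, the error is stated in \cite{xie} as $\mathcal O(1/N_S)$, but the proof adds $K$ remainders of that order. It therefore yields $\mathcal O(K/N_S)$, at bounded signal-to-noise ratio (SNR).

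Nonseparable correlations have been studied through matrix-valued fixed-point equations, and our equation is of this known type. Block models of fixed block order are treated in \cite{far,ht}, and polynomials with large matrix coefficients in \cite{parraud}. For general Gaussian matrices, \cite{bbh} bounds the resolvent error from above through the norm of the covariance of the entries, and this bound deteriorates as the SNR grows. Recently, Zhuang \emph{et al.} \cite{zhuang} approximated the ergodic mutual information at fixed SNR for Gaussian channels whose covariance spectrum is bounded above and below. The sensing problem falls outside that class. All receive antennas see the same signal, so the entries of the relevant random matrix have a covariance that is typically singular and whose norm can grow with the array.

This paper has two goals: 1) to evaluate the SMI of a Gaussian target response without the Kronecker assumption; and 2) to determine when the evaluation is accurate. For Gaussian signals and $N_S\ge cK$ with $c>1$, we prove upper and lower error bounds for each individual covariance. They match up to constants and an additive term that cannot be removed, uniformly in the SNR and the array sizes. We thereby recover the formula of \cite{xie}, cover the point-target model itself, and obtain a necessary and sufficient condition for asymptotic accuracy. At bounded SNR, we also treat symmetric proper constellations.

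Section II describes the model. Section III states the results, Section IV applies them to precoding, and Section V concludes. The proofs are in the appendices.

\section{System Model}

A transmitter with $N_T$ antennas sends $K$ data streams over $N_S\ge K$ frames. A receiver with $N_R$ antennas knows the data and observes
\begin{equation}
Y=HFS+N .
\end{equation}
Here $F\in\mathbb C^{N_T\times K}$ is the precoder, and the noise $N$ has independent $\mathcal{CN}(0,\sigma_N^2)$ entries. Except in Section III-D, $S\in\mathbb C^{K\times N_S}$ has independent $\mathcal{CN}(0,1/N_S)$ entries. The matrices $H,S,N$ are independent, and $h=\mathrm{vec}(H^\HH)\sim\mathcal{CN}(0,R)$ with an \emph{arbitrary} covariance $R$.

The main example is a scene of $K$ point targets,
\begin{equation}\label{point}
H=\sum_{k=1}^K\epsilon_kb_ka_k^\HH,\qquad
R=\sum_{k=1}^K\sigma_k^2\,\bar b_kb_k^\TT\otimes a_ka_k^\HH,
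\end{equation}
with known steering vectors $a_k,b_k$ and independent reflection coefficients $\epsilon_k\sim\mathcal{CN}(0,\sigma_k^2)$.

Define the precoded covariance and its rank by
\begin{equation}
\Sigma=\sigma_N^{-2}(\I\otimes F^\HH)R(\I\otimes F),\qquad d=\operatorname{rank}\Sigma .
\end{equation}
A matrix $X$ on $\mathbb C^{N_R}\otimes\mathbb C^K$ has entries $X_{ai,bj}$. Fixing $a,b$ gives a $K\times K$ block $X_{ab}$, and fixing $i,j$ gives an $N_R\times N_R$ block $X_{[ij]}$. The partial traces and the partial transpose are
\[
\tr_1X=\sum_aX_{aa},\quad \tr_2X=\sum_iX_{[ii]},\quad (X^\Gamma)_{ab}=X_{ba}.
\]
We write $|X|$ for the determinant, $\|X\|$ for the spectral norm and $\|X\|_p$ for the Schatten norm, so that $\|X\|_2$ is the Frobenius norm. Logarithms are natural.

\section{Sensing Mutual Information}

The SMI is
\begin{equation}
I_S\triangleq I(h;Y|S)=\E\log|\I+\Sigma(\I\otimes SS^\HH)| .
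\end{equation}
For $L\succeq0$, let $\mathcal G(L)=\Sigma(\I+L\Sigma)^{-1}$. This is the posterior covariance of the precoded response after an observation with precision matrix $L$.

\subsection{Approximation of SMI}

For an $N_R\times N_R$ matrix $X\succ0$, define
\begin{equation}\label{pot}
J(X)=\log|\I+\Sigma(X\otimes\I)|+N_S(\tr X-N_R-\log|X|).
\end{equation}

\begin{lemma}\label{fixed}
The equations
\begin{equation}\label{fp}
\Delta=\frac{\tr_2P}{N_S},\quad P=\mathcal G(M\otimes\I),\quad M=(\I+\Delta)^{-1}
\end{equation}
have a unique solution with $\Delta\succeq0$. The matrix $M$ is the unique minimizer of $J$, and $M\succeq(1-K/N_S)\I$.
\end{lemma}

\emph{Proof:} See Appendix A. \hfill$\blacksquare$

Our closed form is $\bar I=J(M)$, that is,
\begin{equation}\label{closed}
\bar I=\log|\I+\Sigma(M\otimes\I)|+N_S\log|\I+\Delta|-N_S\tr\Delta M .
\end{equation}
Its accuracy is governed by
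\begin{equation}
\beta=\tr\big[(P^\Gamma)^4\big].
\end{equation}

\begin{proposition}\label{main}
Let $c>1$. There is a constant $C$, depending only on $c$, such that whenever $N_S\ge cK$,
\begin{equation}\label{two}
\frac{C^{-1}\beta-Cd}{N_S^2}\ \le\ \bar I-I_S\ \le\ \frac{C(\beta+d)}{N_S^2}
\end{equation}
for all $N_R$, $N_T$, $R$, $F$ and $\sigma_N^2$.

If instead $N_S\ge K$ and $\|\Sigma\|\le B$, then $|\bar I-I_S|\le C(\beta+d)/N_S^2$ with $C$ depending only on $B$.
\end{proposition}

\emph{Proof:} See Appendix B. \hfill$\blacksquare$

The two sides of \eqref{two} give exact criteria along any sequence with $N_S\to\infty$ and $N_S\ge cK$:
\begin{itemize}
\item If $d=o(N_S^2)$, then $\bar I-I_S\to0$ if and only if $\beta=o(N_S^2)$.
\item If $d=\mathcal O(N_S^2)$, as when all dimensions are proportional, then $\bar I-I_S=o(N_S^2)$ if and only if $\|P^\Gamma\|=o(N_S)$.
\end{itemize}
The second criterion uses $\|P\|\le\|M^{-1}\|\le C$, which implies $\|P^\Gamma\|^4\le\beta\le Cd\|P^\Gamma\|^2$.

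\subsection{Effect of the target covariance}

The error can also be bounded without solving \eqref{fp}. Let $\ell$ be the smallest integer such that, in some orthonormal basis of the receive space, the rows of $HF$ split into mutually uncorrelated groups of at most $\ell$ rows. Thus $\ell\le N_R$. Put
\begin{gather*}
\Omega=\tr_1\Sigma=\sigma_N^{-2}F^\HH\,\E[H^\HH H]F,\\
\chi=\min\{\ell,\sqrt d,\|\Omega\|\}.
\end{gather*}
The norm $\|\Omega\|$ is the largest SNR, summed over antennas and frames, of a unit-norm combination of the streams.

\begin{proposition}\label{rates}
Under either hypothesis of Proposition \ref{main}, with the same dependence of the constant,
\begin{equation}\label{chi}
|I_S-\bar I|\le C(1+\chi^2)\,d/N_S^2 .
\end{equation}
\end{proposition}

\emph{Proof:} See Appendix C. \hfill$\blacksquare$

\emph{Kronecker model.} Let $R=R_R\otimes R_T$, let $\lambda_j$ be the eigenvalues of $\sigma_N^{-2}R_R$, and let $T=F^\HH R_TF$. In the eigenbasis of $R_R$, the solution of \eqref{fp} is $\Delta=\mathrm{diag}(\lambda_j\delta_j)$, where
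\[
\delta_j=\frac1{N_S}\tr T\Big(\I+\frac{\lambda_j}{1+\lambda_j\delta_j}T\Big)^{-1}.
\]
Hence \eqref{closed} is the formula of \cite{xie}. Since $\ell=1$, its error for $N_S\ge cK$ is $\mathcal O(d/N_S^2)$ at every SNR.

\emph{Point targets.} In \eqref{point} we have $d\le K$. For $N_S\ge cK$,
\begin{equation}\label{pointerr}
|I_S-\bar I|\le\frac{CK}{N_S^2}\min\{N_R^2,\ K,\ 1+\|\Omega\|^2\}.
\end{equation}
The error is bounded for every geometry and SNR. It is $\mathcal O(1/N_S)$ as soon as $N_R$ or $\|\Omega\|$ is bounded. By contrast, a Kronecker substitute of rank $K^2$ predicts a high-SNR growth of $K^2\log\sigma_N^{-2}$, while the true growth is at most $K\log\sigma_N^{-2}$.

\subsection{Limits of the approximation}

The next result shows that both terms in \eqref{two} matter.

\begin{proposition}\label{examples}
Let $N_S\ge cK$ with $c>1$.

(a) If $\Sigma=\rho\I$, then
\[
\lim_{\rho\to\infty}(I_S-\bar I)=\frac{d}{12N_S(N_S-K)}+\mathcal O\Big(\frac{N_R}{N_S^3}\Big).
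\]

(b) Let $N_R=N_T=K$, let $F$ be a multiple of $\I$, and let $H=H^\TT$ almost surely. If the nonzero eigenvalues of $\Sigma$ are at least $\rho$, then
\[
\beta\ge\Big(\frac{\rho}{1+\rho}\cdot\frac dK\Big)^4 .
\]
\end{proposition}

\emph{Proof:} See Appendix C. \hfill$\blacksquare$

For $N_R=K=N_S/c\to\infty$, the limit in (a) tends to $1/(12c(c-1))$. Thus, even in the Kronecker model, the error is not $\mathcal O(1/N_S)$ uniformly in the SNR.

The symmetry in (b) is the reciprocity of a monostatic array. If $K\asymp N_S$, $d\asymp K^2$ and $\rho$ is fixed, then \eqref{two} shows that $\bar I-I_S$ is at least a positive multiple of $N_S^2$ for large $N_S$. When $\|\Sigma\|$ is bounded, the SMI is itself $\mathcal O(N_S^2)$, so the relative error does not vanish.

\subsection{Effect of the constellation}

Now let the entries of $\sqrt{N_S}\,S$ be independent copies of a symbol $x$. Suppose that $x$ is symmetric, meaning that $-x$ has the same law, and that $\E x^2=0$ and $\E|x|^2=1$. Square QAM, QPSK and 8-PSK are examples. Put $\kappa=\E|x|^4-2$.

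\begin{proposition}\label{qam}
If $N_S\ge K$, $\|\Sigma\|\le B$ and $\E|x|^8\le B$, then
\[
\Big|I_S-\bar I+\frac{\kappa}{2N_S}\sum_{j=1}^K\tr\big[(MP_{[jj]})^2\big]\Big|
\le\frac{C(1+\chi^2)d}{N_S^2},
\]
where $C$ depends only on $B$.
\end{proposition}

\emph{Proof:} See Appendix D. \hfill$\blacksquare$

The extra term is a matrix version of the fourth-cumulant bias for random matrices with independent entries \cite{hln}. It favors constant-modulus symbols, for which $\kappa=-1$. In the point-target model, $\Sigma\preceq\I\otimes\Omega$. For bounded $\|\Omega\|$, the corrected formula therefore has error $\mathcal O(1/N_S)$, whatever the array sizes.

\section{SMI-Oriented Precoding Design}

Consider maximizing $\bar I$ subject to $\|F\|_2^2\le P_0$. With $\Phi=FF^\HH$, the first term of \eqref{pot} equals $\log|\I+\sigma_N^{-2}R(X\otimes\Phi)|$. By Lemma \ref{fixed}, $\bar I$ is a minimum of concave functions of $\Phi$, so it is concave.

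In the model \eqref{point}, compressing $\Phi$ to the span of $a_1,\dots,a_K$ preserves $\bar I$ and does not increase the power. The constraint $\operatorname{rank}\Phi\le K$ can thus be dropped, which leaves a convex program. The bound \eqref{pointerr}, without its last entry, is uniform in $F$. For Gaussian signals and $N_S\ge cK$, a solution of this program therefore attains the largest possible SMI to within $CK\min\{N_R^2,K\}/N_S^2$.

\section{Conclusion}

We extended the closed-form SMI to Gaussian target responses with arbitrary covariance. For Gaussian signals and $N_S\ge cK$, $c>1$, we determined the order of its error up to an additive $\mathcal O(d/N_S^2)$, uniformly in the SNR and the array sizes. At bounded SNR, a kurtosis term accounts for symmetric proper constellations. We have not computed the constants, and we give no replacement formula for the covariances on which the approximation fails.

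\appendices

\section{Proof of Lemma \ref{fixed}}

In the appendices, $n=N_S$, and $C$ denotes constants that may change from line to line. We have
\[
\mathcal G(L)=\Sigma^{1/2}(\I+\Sigma^{1/2}L\Sigma^{1/2})^{-1}\Sigma^{1/2}.
\]
Hence $\mathcal G(L)$ has the same range as $\Sigma$, decreases with $L$, and satisfies $0\preceq\mathcal G(L)\preceq\Sigma$. For $L\succ0$ it also satisfies $\mathcal G(L)\preceq L^{-1}$. Moreover,
\[
\mathrm d\log|\I+\Sigma L|=\tr(\mathcal G\,\mathrm dL),\qquad
\mathrm d\mathcal G=-\mathcal G\,\mathrm dL\,\mathcal G .
\]

The function $J$ tends to infinity when an eigenvalue of $X$ tends to $0$ or $\infty$, so it has a minimizer. Its stationary points are exactly the matrices $M$ that solve \eqref{fp}.

For uniqueness we use geodesic convexity, as in \cite{wiesel}. Two distinct positive definite matrices lie on a curve $X_t=Ue^{tZ}U^\HH$ with $U$ invertible and $Z\ne0$ real diagonal. By the Cauchy--Binet formula, $|\I+\Sigma(X_t\otimes\I)|$ is a nonnegative combination of exponentials in $t$, so its logarithm is convex. Also, $\tr X_t$ is strictly convex and $\log|X_t|$ is affine. Thus $J(X_t)$ is strictly convex, and $J$ has only one stationary point.

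Finally, $P\preceq M^{-1}\otimes\I$ gives $M^{-1}-\I\preceq(K/n)M^{-1}$, which is the stated bound.

\section{Proof of Proposition \ref{main}}

We interpolate between $P$ and the random posterior covariance, using Gaussian integration by parts as in \cite{hachem}. The path is a characteristic of the deterministic equation; see \cite{sw} for this device. The quantity $\beta$ measures crossing terms, as the alignment parameter of \cite{tropp,bbh} does. The main point is that it can be propagated along the path by a linear differential inequality. This rests on the following lemma.

\begin{lemma}\label{norms}
Let $q(X)=\|X^\Gamma\|_4$. Then $q(X^H)=q(X)$, and
\begin{gather}
q(X(B_1\otimes B_2))\le\|B_1\|\|B_2\|\,q(X),\label{n0}\\
\|\tr_2X\|_2\le\sqrt K\|X\|_2,\quad q(X)^4\le K^2\|X\|^2\|X\|_2^2 .\label{n1}
\end{gather}
For $Y_{ji}=U(\I\otimes e_je_i^\TT)V$, with sums over $1\le i,j\le K$,
\begin{align}
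\textstyle\sum\|\tr_2Y_{ji}\|_2^2&\le q(U)^2q(V)^2,\label{n2}\\
\textstyle\big\|\sum Y_{ji}^\Gamma(Y_{ji}^\Gamma)^\HH\big\|_2&\le Kq(U)^2\|V\|^2,\label{n3}\\
\textstyle\big\|\sum(Y_{ji}^\Gamma)^\HH Y_{ji}^\Gamma\big\|_2&\le K\|U\|^2q(V)^2 .\label{n4}
\end{align}
\end{lemma}

\emph{Proof:} The map $\Gamma$ commutes with the adjoint and preserves $\|\cdot\|_2$. The identity $(X(B_1\otimes B_2))^\Gamma=(B_1^\TT\otimes\I)X^\Gamma(\I\otimes B_2)$ gives \eqref{n0}. The first part of \eqref{n1} is the Cauchy--Schwarz inequality. For the second, $X^\Gamma$ is a $K\times K$ array of the blocks $X_{[ij]}^\TT$, so $\|X^\Gamma\|\le K\|X\|$.

Next,
\[
(\tr_2Y_{ji})_{ab}=\sum_{e,k}U_{ak,ej}V_{ei,bk}=(V^\Gamma U^\Gamma)_{bi,aj},
\]
and H\"older's inequality gives \eqref{n2}.

The $(bk,b'k')$ entry of the sum in \eqref{n3} is $\sum_{e,e'}\mathcal U_{kk',ee'}\mathcal V_{ee',bb'}$, where
\begin{align*}
\mathcal U_{kk',ee'}&=\textstyle\sum_{a,j}U_{ak,ej}\overline{U_{ak',e'j}},\\
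\mathcal V_{ee',bb'}&=\textstyle\sum_{i,l}V_{ei,bl}\overline{V_{e'i,b'l}} .
\end{align*}
The entries of $\mathcal U$ are a rearrangement of those of $U^\Gamma(U^\Gamma)^\HH$, so $\|\mathcal U\|_2=q(U)^2$. The matrix $\mathcal V$ represents the map $Z\mapsto\tr_2[V(Z\otimes\I)V^\HH]$, so $\|\mathcal V\|\le K\|V\|^2$ by \eqref{n1}. This proves \eqref{n3}. Applying it to $Y_{ji}^\HH$ proves \eqref{n4}. \hfill$\blacksquare$

\subsection{Preliminaries}

Assume first that $n\ge cK$. Put $\alpha=1-1/c$, $W=SS^\HH$ and
\[
\Lambda=\max\{\alpha^{-2},\|W\|,\|W^{-1}\|\}.
\]
With $m=n-K+1\ge\alpha n$, integrating the density bound for the smallest complex Wishart eigenvalue \cite{chen} gives
\[
\Pr(\lambda_{\min}(W)\le t)\le\frac{(n^2t)^m}{(m!)^2}\le(e^2t/\alpha^2)^m .
\]
We also use the standard bound $\Pr(\|W\|>t)\le e^{-nt/C}$ for $t\ge C$.

Let $I_0=\log|\I+\Sigma|$. Jensen's inequality gives $I_S\le I_0$, and $\bar I\le J(\I)=I_0$. Conversely, $I_S\ge I_0-d\,\E\log\Lambda$ and $\bar I\ge I_0+d\log\alpha$. Thus $|I_S-\bar I|\le Cd$. Also, $\beta\le Cn^2d$ by \eqref{n1}. This proves \eqref{two} when $\alpha n<40$.

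From now on $\alpha n\ge40$. The tail bounds then give a constant $\Lambda_0$ such that
\begin{equation}\label{tail}
\E\big[\Lambda^{20}\mathbf 1\{\Lambda>\Lambda_0\}\big]\le Cn^{-3}.
\end{equation}

For $0\le\tau\le1$, define
\begin{gather*}
M_\tau=(\I+\tau\Delta)^{-1},\quad A_\tau=M-\tau M_\tau=(1-\tau)MM_\tau,\\
L_\tau=A_\tau\otimes\I+\tau\I\otimes W,\qquad G=\mathcal G(L_\tau).
\end{gather*}
Then $\mathrm dA_\tau/\mathrm d\tau=-M_\tau^2$, and $G=P$ at $\tau=0$. Since $A_\tau\succeq(1-\tau)\alpha^2\I$, we have $\|G\|\le\Lambda$ and $\|G\|_2^2\le\Lambda^2d$. Set
\begin{gather*}
D=\tfrac1n\tr_2G,\qquad \Theta=\tfrac1n\tr_2[G(\I\otimes W)],\\
E=D-\Delta,\qquad \Upsilon=\Theta(\I+\tau D)-D,\\
v(\tau)=n^3\,\E\|E\|_2^2,\qquad \bar v=\int_0^1\tau v(\tau)\,\mathrm d\tau,\\
\Xi=n^3\|E\|_2^2+n^3\|\Upsilon\|_2^2+q(G)^4 .
\end{gather*}
Here $0\preceq D\preceq\Lambda\I$ and $\|\Theta\|\le\Lambda^2$. By \eqref{n1}, $\Xi\le Cn^3\Lambda^6d$. Hence \eqref{tail} gives
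\begin{equation}\label{trunc}
\E\big[\Lambda^{14}\,\Xi\,\mathbf 1\{\Lambda>\Lambda_0\}\big]\le Cd .
\end{equation}

Let $s_t$ be the columns of $S$, and let $\partial_{jt},\bar\partial_{jt}$ be the Wirtinger derivatives in $S_{jt}$. We will use
\begin{equation}\label{stein}
\E[S_{jt}\varphi]=\tfrac1n\E\,\bar\partial_{jt}\varphi,\quad
\bar\partial_{jt}G=-\tau G(\I\otimes s_te_j^\TT)G,
\end{equation}
and $\partial_{jt}G=(\bar\partial_{jt}G)^\HH$. Since $G\preceq\Sigma$, all functions below and their derivatives grow at most polynomially in $S$.

\subsection{The remainder $\Upsilon$}

For an array $u=(u_y)$ indexed by $y=(j,t)$, put $\delta(u)=\sum_y(S_yu_y-\frac1n\bar\partial_yu_y)$. Then $\E\delta(u)=0$ and $\partial_y\delta(u)=u_y+\delta(\partial_yu)$. Two integrations by parts give
\begin{align*}
\E|\delta(u)|^2&=\frac1n\sum_y\E|u_y|^2+\frac1{n^2}\sum_{y,z}\E\big[\partial_zu_y\,\overline{\partial_yu_z}\big]\\
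&\le\frac1n\sum_y\E|u_y|^2+\frac1{n^2}\sum_{y,z}\E|\partial_zu_y|^2 .
\end{align*}
For $u_{jt}=s_t^\HH G_{ab}e_j$, \eqref{stein} shows that $\delta(u)=n\Upsilon_{ab}$. Also $\partial_zs_t^\HH=0$, and
\[
\sum_z\|\partial_zG\|_2^2\le\|G\|^2\|G\|_2^2\tr W\le K\Lambda^5d .
\]
Summing over $a,b$, we obtain
\begin{equation}\label{ups}
\E\Upsilon=0,\qquad n^3\,\E\|\Upsilon\|_2^2\le d\,\E[\Lambda^3+\Lambda^6]\le Cd .
\end{equation}

\subsection{An identity for the error}

The function $f(\tau)=\E\log|\I+\Sigma L_\tau|$ satisfies $f(1)=I_S$ and $f'=n\E\tr(\Theta-M_\tau^2D)$. Moreover, $\bar I=f(0)+n\int_0^1\tr(\Delta M_\tau-\Delta M_\tau^2)\,\mathrm d\tau$. Therefore
\[
\bar I-I_S=n\int_0^1\E\tr(\Delta M_\tau-\Theta+M_\tau^2E)\,\mathrm d\tau .
\]
Let $\widetilde M=(\I+\tau D)^{-1}$. The resolvent identity gives
\begin{gather}
M_\tau-\widetilde M=\tau M_\tau E\widetilde M=\tau\widetilde MEM_\tau,\notag\\
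\Theta-\Delta M_\tau=M_\tau E\widetilde M+\Upsilon\widetilde M .\label{theta}
\end{gather}
Substituting these and using $\E\Upsilon=0$, we find
\[
\bar I-I_S=n\int_0^1\!\tau\,\E\tr\big(M_\tau E\widetilde MEM_\tau+\Upsilon M_\tau E\widetilde M\big)\mathrm d\tau .
\]
The first trace lies between $\alpha^2\|E\|_2^2/(1+\Lambda)$ and $\|E\|_2^2$. The second has modulus at most $\|\Upsilon\|_2\|E\|_2$. By \eqref{trunc}, \eqref{ups} and Young's inequality,
\begin{equation}\label{sum}
C^{-1}\bar v-Cd\le n^2(\bar I-I_S)\le C(\bar v+d).
\end{equation}
It remains to prove that $\bar v+d$ and $\beta+d$ are comparable.

\subsection{Upper bound on $\bar v$}

Let $\phi$ be a polynomial in the entries of $G$, with derivatives $\phi'$ and $\phi''$ evaluated at $G$. Define
\begin{gather*}
Y_{jt}=G(M_\tau\otimes e_js_t^\HH)G,\qquad Y'_{jt}=G(\I\otimes s_te_j^\TT)G,\\
Z=EM_\tau\otimes W+M_\tau(\Theta-\Delta M_\tau)\otimes\I .
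\end{gather*}
Apply \eqref{stein} to $\sum_{j,t}\E[S_{jt}\phi'[Y_{jt}]]$. The derivative falls on $s_t^\HH$, on the two factors $G$, or on $\phi'$. This gives
\begin{align*}
&\E\phi'[G(M_\tau\otimes W)G]\\
&\quad=\E\phi'[G(M_\tau\otimes\I-\tau DM_\tau\otimes W-\tau M_\tau\Theta\otimes\I)G]\\
&\qquad-\frac\tau n\sum_{j,t}\E\phi''[Y_{jt},Y'_{jt}] .
\end{align*}
Now $M_\tau=\I-\tau\Delta M_\tau$ and $\mathrm dG/\mathrm d\tau=-G(\I\otimes W-M_\tau^2\otimes\I)G$. Rearranging yields
\begin{equation}\label{evol}
\frac{\mathrm d}{\mathrm d\tau}\E\phi=\tau\E\phi'[GZG]+\frac\tau n\sum_{j,t}\E\phi''[Y_{jt},Y'_{jt}] .
\end{equation}
By the definition of $Z$ and \eqref{theta},
\begin{equation}\label{drift}
\begin{split}
\|GZG\|&\le C\Lambda^4,\\
\|GZG\|_2^2&\le Cn\Lambda^6(\|E\|_2^2+\|\Upsilon\|_2^2).
\end{split}
\end{equation}

Take $\phi=\phi_1+\phi_2$, where $\phi_1=n^3\tr E^2$ and $\phi_2=\tr[(G^\Gamma)^4]$. Both $E$ and $G^\Gamma$ are Hermitian, so $\phi=n^3\|E\|_2^2+q(G)^4$. From \eqref{n1} and \eqref{drift},
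\begin{align*}
|\phi_1'[GZG]|&\le2n^2\sqrt K\,\|E\|_2\|GZG\|_2\le C\Lambda^3\Xi,\\
|\phi_2'[GZG]|&\le3q(G)^4+q(GZG)^4\le C\Lambda^{14}\Xi .
\end{align*}

For the second derivatives, note that the quadratic sums in \eqref{n2}--\eqref{n4}, formed with $Y_{jt}$ or $Y'_{jt}$, depend on the vectors $s_t$ only through $W$. We may therefore replace these vectors by the columns of $W^{1/2}$. Lemma \ref{norms} then applies, with
\begin{align*}
(U,V)&=\big(G(M_\tau\otimes\I),\ (\I\otimes W^{1/2})G\big)&&\text{for }Y,\\
(U,V)&=\big(G(\I\otimes W^{1/2}),\ G\big)&&\text{for }Y'.
\end{align*}
Since $\phi_1''[Y,Y']=2n\tr[(\tr_2Y)(\tr_2Y')]$, \eqref{n0} and \eqref{n2} give
\[
\frac1n\sum_{j,t}|\phi_1''[Y_{jt},Y'_{jt}]|\le2\Lambda q(G)^4 .
\]
Writing $g,y,y'$ for the partial transposes of $G,Y,Y'$, we have
\[
\phi_2''[Y,Y']=4\tr(gyy'g+gy'yg+gygy').
\]
By \eqref{n0}, \eqref{n3} and \eqref{n4}, each of $\sum\|gy\|_2^2$, $\sum\|yg\|_2^2$, $\sum\|gy'\|_2^2$ and $\sum\|y'g\|_2^2$ is at most $\|g^2\|_2\,K\Lambda^3q(G)^2=K\Lambda^3q(G)^4$. Hence
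\[
\frac1n\sum_{j,t}|\phi_2''[Y_{jt},Y'_{jt}]|\le12\Lambda^3q(G)^4 .
\]

Inserting these bounds in \eqref{evol} and using \eqref{trunc} and \eqref{ups}, we get
\[
\frac{\mathrm d}{\mathrm d\tau}\E\phi\le C\,\E[\Lambda^{14}\Xi]\le C(\E\phi+d).
\]
At $\tau=0$ we have $\phi=\beta$. Gronwall's lemma gives
\begin{equation}\label{upper}
\bar v\le\sup_\tau\E\phi\le C(\beta+d).
\end{equation}

\subsection{Lower bound on $\bar v$}

For linear $\phi$, \eqref{evol} reads $\mathrm d\E G/\mathrm d\tau=\tau\E[GZG]$. By \eqref{drift}, \eqref{ups} and the Cauchy--Schwarz inequality,
\begin{equation}\label{bias}
\|\E G-P\|_2^2\le C(\bar v+d)/n^2\quad\text{for all }\tau .
\end{equation}
Since $\|\E G-P\|\le C$, \eqref{n1} then gives $q(\E G-P)^4\le C(\bar v+d)$.

We bound $q(\E G)$ by a Cram\'er--Rao argument. The density $p$ of $W$ is proportional to $|W|^{n-K}e^{-n\tr W}$ on the positive definite cone. Its extension by zero is twice continuously differentiable, because $n-K\ge40$. For a Hermitian direction $X$, the score $\partial_X\log p$ thus has mean zero and variance
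\[
(n-K)\,\E\tr[(W^{-1}X)^2]\le Cn\|X\|_2^2 .
\]
Let $\varphi(W)$ be bounded, with $\mathrm d\varphi=\tr(T\,\mathrm dW)$ and $T$ bounded. Integration by parts and the Cauchy--Schwarz inequality, applied to the real and imaginary parts of $\varphi$, give
\[
\|\E T\|_2^2\le Cn\operatorname{Var}\varphi .
\]
For $\varphi=D_{ab}$,
\[
T=-\frac\tau n\sum_eG_{eb}G_{ae}=-\frac\tau n\big[(G^\Gamma)^2\big]_{ba}.
\]
Summing over $a,b$ gives $\tau^2\|\E[(G^\Gamma)^2]\|_2^2\le Cv(\tau)$. As $\E[(G^\Gamma)^2]\succeq(\E G^\Gamma)^2\succeq0$, it follows that $\tau^2q(\E G)^4\le Cv(\tau)$. For $\tau\ge1/2$, therefore,
\[
\beta\le8q(\E G)^4+8q(\E G-P)^4\le C(v(\tau)+\bar v+d).
\]
Integrating over $[1/2,1]$ gives $\beta\le C(\bar v+d)$. Together with \eqref{sum} and \eqref{upper}, this proves \eqref{two}.

Finally, suppose only that $n\ge K$ and $\|\Sigma\|\le B$. Then $\|G\|\le B$ and $\|\Delta\|\le B$. Take $\alpha=1/(1+B)$ and $\Lambda=\max\{1,B,\|W\|\}$. Now \eqref{tail} holds for every $n$, and the derivations of \eqref{trunc}--\eqref{bias} are unchanged. The last claim follows from \eqref{sum} and \eqref{upper}.

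\section{Proofs of Propositions \ref{rates} and \ref{examples}}

\subsection{Proposition \ref{rates}}

Let $X$ be $P$, or $\mathcal G(\I\otimes W')$ for any $W'\succeq0$. We show that
\begin{equation}\label{gam}
\|X^\Gamma\|\le\min\{\ell\|X\|,\ \sqrt d\,\|X\|,\ \|\Omega\|\}.
\end{equation}
Since $\|P\|\le C$, this gives $\beta\le C\chi^2d$, and \eqref{chi} follows.

For the first bound, a unitary change of the receive basis preserves $\|X^\Gamma\|$. We may thus assume that $\Sigma$ is block diagonal over groups of at most $\ell$ receive indices. Changing the sign of one group leaves $J$ invariant, so its unique minimizer $M$ is block diagonal too. Hence so are $X$ and $X^\Gamma$. Each diagonal block of $X^\Gamma$ is an array of at most $\ell\times\ell$ matrices of norm at most $\|X\|$.

The second bound follows from $\|X^\Gamma\|\le\|X\|_2$.

For the third, positivity of $X$ gives, for $w_a,w_b\in\mathbb C^K$,
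\[
2|w_a^\HH X_{ba}w_b|\le w_a^\HH X_{bb}w_a+w_b^\HH X_{aa}w_b .
\]
Summing over $a,b$ shows that $\|X^\Gamma\|\le\|\tr_1X\|\le\|\Omega\|$.

\subsection{Proposition \ref{examples}}

(a) By uniqueness, $M$ is a multiple of $\I$, and it tends to $(1-K/n)\I$ as $\rho\to\infty$. With $\Psi$ the digamma function,
\begin{align*}
\bar I-d\log\rho&\to-N_R\big[K+(n-K)\log(1-K/n)\big],\\
I_S-d\log\rho&\to N_R\,\E\log|W|\\
&=N_R\Big[\sum_{j=n-K+1}^n\Psi(j)-K\log n\Big].
\end{align*}
The sum equals $n\Psi(n)-(n-K)\Psi(n-K)-K$. Hence $I_S-\bar I\to N_R[\gamma(n)-\gamma(n-K)]$, where
\[
\gamma(t)=t(\Psi(t)-\log t)=-\frac12-\frac1{12t}+\mathcal O(t^{-3}).
\]

(b) The range of $P$ consists of symmetric tensors, so $P_{ba,ab}=P_{ab,ab}$. For the unit vector $w=K^{-1/2}\sum_ae_a\otimes e_a$, this gives $w^\HH P^\Gamma w=\tr P/K$. Since $M\preceq\I$, we have $\tr P\ge\tr\mathcal G(\I)\ge\rho d/(1+\rho)$. The claim follows from $\beta\ge\|P^\Gamma\|^4$.

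\section{Proof of Proposition \ref{qam}}

We use Lindeberg's method and replace the Gaussian entries by symbols one at a time, column by column. Put $d_\chi=(1+\chi^2)d$.

Fix a column and write it as $n^{-1/2}u$. Let $W'$ be the Gram matrix of the other columns, and let $G=\mathcal G(\I\otimes W')$. Then $G$ is independent of $u$, with $\|G\|\le B$ and $\|G\|_2^2\le Cd$. The column contributes $\log|\I+Q|$ to the log-determinant, where
\[
Q=\frac1n\sum_{i,l}\bar u_iu_lG_{[il]},\qquad \E[Q|G]=D=\frac1n\tr_2G .
\]
The variables $\bar u_iu_l-\delta_{il}$ are orthogonal and have bounded variances. Hence
\begin{equation}\label{qvar}
\E[(Q-D)^2|G]\preceq Cn^{-2}\tr_2(G^2).
\end{equation}

\subsection{One replacement}

Let $z=u_j$, and let $Q_j$ be the value of $Q$ at $z=0$. Put
\[
Y_j=\sum_{l\ne j}u_lG_{[jl]},\qquad \xi=1+\frac1n\sum_{l\ne j}|u_l|^2 .
\]
Then $\log|\I+Q|=\log|\I+Q_j|+\log|\I+U|$, where
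\[
U=\tfrac1n(\I+Q_j)^{-\frac12}\big(\bar zY_j+zY_j^\HH+|z|^2G_{[jj]}\big)(\I+Q_j)^{-\frac12}.
\]
We have $\|Y_j\|^2\le Cn\xi$ and $\I+U\succeq(\I+Q_j)^{-1}\succeq(C\xi)^{-1}\I$. Apply to the eigenvalues of $U$ the bound
\[
\big|\log(1+t)-t+\tfrac{t^2}2-\tfrac{t^3}3\big|\le\frac{t^4}{\min\{1,1+t\}},
\]
and average over $z$. Terms of odd degree in $z$ vanish. The linear term is the same for the two laws. The quadratic term changes by $-\kappa\,\eta(Q_j,G_{[jj]})/(2n^2)$, where
\[
\eta(Q,X)=\tr\big[((\I+Q)^{-1}X)^2\big].
\]
The cubic term and the remainder are at most $Cn^{-3}\xi^2(\|Y_j\|_2^2+\|G_{[jj]}\|_2^2)$. By the symmetry of the $u_l$, the mean of this expression is at most $Cn^{-3}\sum_l\E\|G_{[jl]}\|_2^2$. Replacing the whole column thus changes the SMI by
\begin{equation}\label{col}
-\frac\kappa{2n^2}\sum_j\E\,\eta(Q_j,G_{[jj]})+\mathcal O(d/n^3).
\end{equation}

\subsection{Mean and variance of $G$}

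Adding the column $n^{-1/2}u$ changes $G$ by
\begin{equation}\label{wood}
-\tfrac1nG\big((\I+Q)^{-1}\otimes uu^\HH\big)G .
\end{equation}
Let $V=(\I+Q)^{-1}-(\I+D)^{-1}$ and condition on $G$. Bessel's inequality and \eqref{qvar} give
\[
\|\E[V\otimes(uu^\HH-\I)]\|_2^2\le C\,\E\|V\|_2^2\le Cd/n^2 .
\]
The second-order resolvent identity, \eqref{qvar} and \eqref{n1} give
\[
\|\E V\otimes\I\|_2\le\sqrt K\,\|\E[(Q-D)^2]\|_2\le C\sqrt d/n .
\]
The conditional mean of \eqref{wood} is therefore within $C\sqrt d/n^2$ of $-\frac1nG((\I+D)^{-1}\otimes\I)G$ in Frobenius norm. This holds for either law of the column, whatever the other columns are.

Consequently, changing the law of one column moves the mean posterior covariance by at most $C\sqrt d/n^2$. Deleting one column moves it by at most $C\sqrt d/n$. For $n$ Gaussian columns, we apply \eqref{bias} at $\tau=1$, together with \eqref{upper} and \eqref{gam}. We conclude that
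\begin{equation}\label{gmean}
\|\E G-P\|_2\le C\sqrt{d_\chi}/n .
\end{equation}

For the variance, let $G'$ be obtained from $G$ by deleting a further column $n^{-1/2}u'$. Put $Z_j=\sum_lu'_lG'_{[jl]}$. By \eqref{wood},
\[
\|G_{[jj]}-G'_{[jj]}\|_2^2\le n^{-2}\|Z_j\|_4^4 .
\]
Expanding the fourth moment gives
\begin{align*}
\E\big[\|Z_j\|_4^4\,\big|\,G'\big]\le{}&C\Big\|\sum_lG'_{[jl]}G'_{[lj]}\Big\|_2^2\\
&+C\Big\|\sum_lG'_{[lj]}G'_{[jl]}\Big\|_2^2 .
\end{align*}
The two sums are the $[jj]$ blocks of the squares of $G'$ and of $(G'^\Gamma)^\TT$. Summed over $j$, the right side is thus at most $C(\|G'\|_4^4+q(G')^4)\le Cd_\chi$, by \eqref{gam}. The Efron--Stein inequality over the columns and \eqref{gmean} now give
\begin{equation}\label{gvar}
\sum_j\E\|G_{[jj]}-P_{[jj]}\|_2^2\le Cd_\chi/n .
\end{equation}

\subsection{Evaluation of the correction}

Given $G$, the matrix $Q_j$ has total variance at most $Cd/n^2$, and its mean is
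\[
\Delta+\frac1n\sum_i(G_{[ii]}-P_{[ii]})-\frac1nG_{[jj]} .
\]
Hence \eqref{gmean} and \eqref{gvar} imply
\[
\sum_j\|\E Q_j-\Delta\|_2^2\le\frac{Cd_\chi}{n^2},\quad
\sum_j\E\|Q_j-\Delta\|_2^2\le\frac{Cd_\chi}{n}.
\]
On the convex set $\{Q\succeq0,\ \|X\|\le B\}$, the Hessian of $\eta$ is bounded with respect to the Frobenius norm. The gradient of $\eta$ at $(\Delta,P_{[jj]})$ has norm at most $C\|P_{[jj]}\|_2$, and $\sum_j\|P_{[jj]}\|_2^2\le Cd$. Taylor's formula and the Cauchy--Schwarz inequality therefore give
\[
\sum_j\E\,\eta(Q_j,G_{[jj]})=\sum_j\tr\big[(MP_{[jj]})^2\big]+\mathcal O(d_\chi/n).
\]
Substituting this in \eqref{col}, summing over the $n$ columns, and applying Proposition \ref{rates} to the Gaussian signal completes the proof.

\begin{thebibliography}{99}

\bibitem{bell} M. R. Bell, ``Information theory and radar waveform design,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 5, 1993.

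\bibitem{yang} Y. Yang and R. S. Blum, ``MIMO radar waveform design based on mutual information and minimum mean-square error estimation,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 43, no. 1, 2007.

\bibitem{liu} F. Liu, Y. Xiong, K. Wan, T. X. Han, and G. Caire, ``Deterministic-random tradeoff of integrated sensing and communications in Gaussian channels: A rate-distortion perspective,'' in \emph{Proc. IEEE ISIT}, 2023.

\bibitem{xie} L. Xie, F. Liu, Z. Xie, Z. Jiang, and S. Song, ``Sensing mutual information with random signals in Gaussian channels,'' arXiv:2311.07081, 2023.

\bibitem{hachem} W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur, ``A new approach for mutual information analysis of large dimensional multi-antenna channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 9, 2008.

\bibitem{xie2} L. Xie, F. Liu, J. Luo, and S. Song, ``Sensing mutual information with random signals in Gaussian channels,'' \emph{IEEE Trans. Commun.}, vol. 73, no. 10, 2025; see also arXiv:2402.03919.

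\bibitem{xie3} L. Xie, H. He, J. Tong, F. Liu, and S. Song, ``Sensing mutual information for communication signal with deterministic pilots and random data payloads,'' arXiv:2601.11149, 2026.

\bibitem{far} R. Rashidi Far, T. Oraby, W. Bryc, and R. Speicher, ``On slow-fading MIMO systems with nonseparable correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 2, 2008.

\bibitem{ht} U. Haagerup and S. Thorbj{\o}rnsen, ``A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group,'' \emph{Ann. of Math.}, vol. 162, 2005.

\bibitem{parraud} F. Parraud, ``The spectrum of a tensor of random and deterministic matrices,'' arXiv:2410.04481, 2024.

\bibitem{bbh} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol. 234, 2023.

\bibitem{zhuang} Z. Zhuang, A. Tang, X. Zhang, D. Xu, and S. Song, ``A unified framework for characterizing general MIMO channels,'' arXiv:2610.08932, 2026.

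\bibitem{hln} W. Hachem, P. Loubaton, and J. Najim, ``A CLT for information-theoretic statistics of Gram random matrices with a given variance profile,'' \emph{Ann. Appl. Probab.}, vol. 18, no. 6, 2008.

\bibitem{wiesel} A. Wiesel, ``Geodesic convexity and covariance estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 60, no. 12, 2012.

\bibitem{sw} P. von Soosten and S. Warzel, ``Random characteristics for Wigner matrices,'' \emph{Electron. Commun. Probab.}, vol. 24, 2019.

\bibitem{tropp} J. A. Tropp, ``Second-order matrix concentration inequalities,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 44, no. 3, 2018.

\bibitem{chen} Z. Chen and J. J. Dongarra, ``Condition numbers of Gaussian random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 27, no. 3, 2005.

\end{thebibliography}

\end{document}
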